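# Two-Dimensional NOST Channels: Exact Capacity under Weak Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-dimensional NOST channel of Atay, Levin, Chandrasekaran and Kostina, each output on a grid depends on the local input and on two neighboring outputs, and feedback follows the partial order of the grid. Those authors bounded its feedback capacity from above. We determine the capacity for every kernel sufficiently close to a regular memoryless channel. Regularity is a positivity and nondegeneracy condition that almost every memoryless channel satisfies. In this neighborhood, the capacity is a geometrically convergent series built from finite convex programs. It is real-analytic, independent of the initial outputs and, for rational data, computable to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. The same holds with raster-scan feedback and with no feedback. For generic small perturbations of a regular channel of positive capacity, the known upper bound is not tight. If, in addition, the optimal input uses fewer letters than there are outputs, raster-scan feedback is strictly better than poset feedback.

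## I. Introduction

The capacity of a channel with memory is a limit of optimization problems of growing dimension, and in general it cannot be computed [6]. Feedback sometimes collapses the limit. When the state is the previous output, as in the Noisy Output is the STate (NOST) channel, feedback capacity is a single convex program [2], [3].

Atay, Levin, Chandrasekaran and Kostina [1] carried this model from the time axis to partially ordered sets, with the 2D NOST channel as their main new example. They used symmetry to obtain a single-letter upper bound. They left the capacity of the 2D channel undetermined, and asked whether capacities without feedback could also be reached. This paper determines both quantities when the memory is weak.

Logarithms are natural and $[n]=\{1,\dots,n\}$. A node $v=(v_1,v_2)\in\mathbb Z^2$ lies in column $v_1$ and row $v_2$, and $\preceq$ is the coordinatewise order. The *parents* of $v$ are $v-(1,0)$ and $v-(0,1)$. The *triangle* $T(v)$ consists of $v$ and its parents, and $T(S)=\bigcup_{v\in S}T(v)$. Two nodes are *adjacent* if their triangles meet, and *connected* refers to this graph of degree six. The letter $K$ denotes constants that depend only on the reference channel $W$ introduced below. Constants $K_M$ may also depend on a parameter $M$. Both may change from line to line.

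### A. Background

The 2D NOST channel has finite alphabets $\mathcal X,\mathcal Y$ and a kernel $Q(y\mid x,y',y'')$, where $y'$ and $y''$ are the outputs of the left and lower parents. The bound of [1] is

$$C_{\rm ub}(Q)=\max_{P_{X,Y',Y''}} I(X;Y\mid Y',Y'')\quad\text{s.t. } P_Y=P_{Y'}=P_{Y''}. \tag{1}$$

Its one-dimensional analogue is attained by a Markov policy. In two dimensions, the two parents of a node are incomparable. Their encoders can coordinate through the message, but neither sees the other's output. Finding the capacity is therefore a decentralized control problem whose reward includes the entropy of a random field.

### B. Contributions

Theorem II.3 gives the exact capacity in a neighborhood of every regular memoryless channel, with poset feedback, with raster-scan feedback and without feedback. The neighborhood is open in the space of all kernels. We do not estimate its radius. Corollary IV.1 compares the result with (1), and shows that passing from the partial order to a linear extension can increase capacity.

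The main difficulty is that the optimal output law solves an implicit system with exponentially many unknowns. In the usual norms of statistical mechanics, each iteration of this system loses a factor equal to the size of a cluster. We construct two norms that avoid the loss. With poset feedback, the norm discounts a cluster by the length of part of its upper staircase. Without feedback, it weights a cluster by the closed walks that cover it. We then give a randomized encoder that produces the optimal law exactly.

### C. Related Work

*Capacity characterizations:* In one dimension, Permuter, Asnani and Weissman [4] found output-state channels for which feedback does not help. The closest earlier result is that of Zhang, Chen and Wang [5], who proved the same for one-dimensional channels near a *surjective* memoryless channel. In our notation surjectivity means $|\mathcal X_0|=|\mathcal Y|$, and the implicit system is then empty. Most of our work concerns $|\mathcal X_0|<|\mathcal Y|$, which is unavoidable when there are more outputs than inputs.

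*Information theory of random fields:* Two-dimensional channels have been studied through bounds [7] and numerical information rates [8], [9]. Han and Marcus [10] proved analyticity of hidden Markov entropy rates, which involves no optimization over input processes. We know of no earlier analyticity theorem or polynomial-time algorithm for the capacity on an open set of non-surjective two-dimensional channels.

*Methodologies:* We use Shannon's strategy letters [13], Muroga's linearization of conditional entropy [11] and the duality of information projections [12]. The cumulant estimate is due to Féray, Méliot and Nikeghbali [14]. The encoder uses Shearer's measure [15], [16]. Truncating a connected expansion to obtain an algorithm follows [17], [18].

*Organization:* Section II states the main theorem, and Section III derives it from three propositions. Section IV compares capacities and Section V concludes. The appendices contain the full proofs of the propositions.

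## II. 2D NOST Channel

The communication nodes are $[n]^2$. The initial outputs, on row $0$ and column $0$, have an arbitrary distribution independent of the message.

**Definition II.1 (Feedback orders).** The input $X_v$ is a function of the message and of the outputs at nodes $u\lhd v$, where $\lhd$ is one of the following.

- *Poset* (po): $u\lhd v$ if $u\prec v$. This is the model of [1].
- *Raster* (ras): $u\lhd v$ if $u$ lies in a lower row, or in the same row to the left.
- *No feedback* (nf): $u\lhd v$ never holds.

The decoder sees the outputs on $[n]^2$. If $M^*(n,\epsilon)$ is the largest message size with error probability at most $\epsilon$, then, as in [1],

$$C^{\lhd}(Q)=\lim_{\epsilon\to0}\liminf_{n\to\infty}n^{-2}\log M^*(n,\epsilon).$$

**Definition II.2 (Regular channel).** Let $W(y\mid x)>0$ be a memoryless channel with capacity $C_0$ and optimal output law $q_0$. It is *regular* if it has an optimal input $p_0$, with support $\mathcal X_0$, such that the rows $W(\cdot\mid x)$, $x\in\mathcal X_0$, are linearly independent and $D(W(\cdot\mid x)\|q_0)<C_0$ for $x\notin\mathcal X_0$.

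For $|\mathcal Y|\ge2$, almost every $W$ is regular. Indeed, Carathéodory's theorem gives an optimal input with independent rows. These rows determine $q_0$ and $C_0$, and equality for another row confines it to a level set of a strictly convex function.

A *finite system* is a finite set $V\subset\mathbb Z^2$ with kernels $\mathbf Q=(Q_v)_{v\in V}$, each of which ignores parents outside $V$. A *strategy* $s$ chooses each $x_v$ as a function of $(y_u)_{u\in V,\,u\lhd v}$. It induces the law $P_s(y)=\prod_vQ_v(y_v\mid x_v,y_{\mathrm{pa}(v)})$. Let $C(\mathbf Q)$ be the capacity of the finite memoryless channel $s\mapsto P_s$.

For finite $S$, let $\mathbf Q_S$ be the system on $T(S)$ with kernel $Q$ on $S$ and $W$ elsewhere. Put

$$c(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\big[C(\mathbf Q_{S'})-|T(S')|\,C_0\big].$$

**Theorem II.3 (Capacity under weak memory).** *Let $W$ be regular. There is $\delta_0>0$ such that the following holds for each of the three feedback orders, on the set of kernels with $\delta=\max|Q(y\mid x,y',y'')-W(y\mid x)|<\delta_0$.*

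1. *For every distribution of the initial outputs,*
$$C^{\lhd}(Q)=C_0+\sum_{\substack{S\ni(0,0)\\ S\text{ finite, connected}}}\frac{c(S)}{|S|}. \tag{2}$$
*The terms with $|S|>m$ have total absolute value at most $(\delta/4\delta_0)^m$.*
2. *The function $C^{\lhd}$ is real-analytic.*
3. *For fixed rational $W$, a deterministic algorithm computes $C^{\lhd}(Q)$ within $\epsilon$, for rational $Q$, in time polynomial in $1/\epsilon$ and the length of $Q$.*

The proof has three steps.

1. **A dual program.** We construct a candidate output law and bound it uniformly in $V$.
2. **Converse and achievability.** We show that it is the optimal output law of the finite system.
3. **Passage to the limit.** Analyticity bounds $c(S)$, and translation symmetry gives (2).

## III. General Framework

Fix a finite system, and let $\delta$ be the largest entry of $|Q_v-W|$ over all $v$. We always take $\delta$ small. To use analyticity, we allow complex kernels whose rows sum to one. Expectation under $q_0^{\otimes V}$ is denoted by $\mathbb E_0$.

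### A. A dual program

Choose a real orthonormal basis $(e_c)_{c\in\Sigma}$ of $L^2(q_0)$, with $\Sigma=\{0\}\sqcup\mathcal A\sqcup\mathcal B$ and $e_0=1$. We require that the $e_c$ with $c\notin\mathcal B$ have the same span as the functions $W(\cdot\mid x)/q_0$, $x\in\mathcal X_0$. For $c\notin\mathcal B$, define $\chi_c$ on $\mathcal X_0$ by $\sum_xp_0(x)\chi_c(x)W(\cdot\mid x)=q_0e_c$. Then $\chi_0=1$, the other $\chi_c$ have $p_0$-mean zero, and together they form a basis. Writing $\bar y$ for the parent outputs, set

$$\mu_{v,c}(y\mid\bar y)=\begin{cases}\sum_xp_0(x)\chi_c(x)Q_v(y\mid x,\bar y),&c\notin\mathcal B,\\ q_0(y)e_c(y),&c\in\mathcal B.\end{cases}$$

Let $f_{v,c}(y\mid\bar y)$ be the dual basis, so that $\sum_y\mu_{v,c}f_{v,c'}=\mathbf 1\{c=c'\}$. It is holomorphic in $Q_v$, with $f_{v,0}=1$ and $f_{v,c}=e_c+O(\delta)$. Each row $Q_v(\cdot\mid x,\bar y)$ with $x\in\mathcal X_0$ is a fixed combination of the $\mu_{v,c}$ with $c\notin\mathcal B$. Hence, for $x\in\mathcal X_0$,

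$$\sum_yQ_v(y\mid x,\bar y)f_{v,c}(y\mid\bar y)\ \text{ is independent of }\bar y,\text{ and is zero if }c\in\mathcal B. \tag{3}$$

A *word* is an element $\sigma\in\Sigma^V$, and $|\sigma|$ is the size of its support. Put $\mu_\sigma=\prod_v\mu_{v,\sigma_v}$ and $f_\sigma=\prod_vf_{v,\sigma_v}$. Summing out the outputs in reverse raster order shows that these are dual bases.

A *defect* of $\sigma$ is a node $v$ with $\sigma_v\in\mathcal B$ such that no $u\in\operatorname{supp}\sigma$ satisfies $v\lhd u$. A word with a defect is *null*. The feedback order enters the dual program only through this definition.

Next define

$$\varphi_v=\sum_{c\notin\mathcal B}f_{v,c}\sum_xp_0(x)\chi_c(x)\big[D(Q_v(\cdot\mid x,\bar y)\|q_0)-C_0\big].$$

This function is $O(\delta)$ and extends holomorphically to complex kernels. By duality,

$$\sum_yQ_v(y\mid x,\bar y)\Big[\log\frac{Q_v(y\mid x,\bar y)}{q_0(y)}-\varphi_v\Big]=C_0\qquad(x\in\mathcal X_0). \tag{4}$$

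For a vector $\lambda$ indexed by null words, put $g=\sum_\sigma\lambda_\sigma f_\sigma$ and $G=\sum_v\varphi_v+g$. For real kernels, the dual program is the convex problem

$$\Psi(\mathbf Q)=\min_\lambda\ \log\mathbb E_0e^{G}. \tag{5}$$

Its stationarity equations are

$$\mathbb E_0[f_\sigma e^G]=0\quad\text{for all null }\sigma. \tag{6}$$

When all kernels equal $W$, the vector $\lambda=0$ solves (6) with identity Jacobian. So there is a locally unique holomorphic solution $\lambda(\mathbf Q)$, real for real kernels, on a neighborhood that may depend on $V$. The central result removes this dependence.

**Proposition III.1 (Uniform solution).** *For every $M\ge1$ there are $\delta_M>0$ and $K_M$, independent of $V$, such that $\lambda(\mathbf Q)$ extends to a holomorphic solution of (6) on $\delta<\delta_M$, with*

$$\max_{x\in V}\sum_{\sigma:\ \sigma_x\ne0}M^{|\sigma|}|\lambda_\sigma|\le K_M\delta. \tag{7}$$

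*Proof sketch.* We replace the equation for each null word by an equation centered at one of its defects. We bound the resulting map in a suitable norm and apply a dimension-free implicit function theorem. Appendix B gives the full proof. ∎

From now on $\lambda=\lambda(\mathbf Q)$, $\Psi=\log\mathbb E_0e^G$ and $q=q_0^{\otimes V}e^{G-\Psi}$. The term $\lambda_\sigma f_\sigma$ depends on at most $3|\sigma|$ outputs and is bounded by $K^{|\sigma|}|\lambda_\sigma|$. By (7), there is $\delta_1>0$ such that for $\delta<\delta_1$ the terms of $G$ satisfy the hypothesis of Lemma A.1, with $1/8$ in place of $1/4$. Therefore

$$\Psi\text{ is holomorphic and }|\Psi|\le|V|\quad\text{for }\delta<\delta_1. \tag{8}$$

**Lemma III.2 (Locality).** *Suppose $V=V'\sqcup V''$ and the kernels in each part ignore the other part. Then $q=q'\otimes q''$ and $\Psi=\Psi'+\Psi''$. A single node with kernel $W$ has $q=q_0$ and $\Psi=0$.*

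*Proof.* A null word of either part is null in $V$, and a null word of $V$ restricts to a null word of at least one part. Thus $g'+g''$ solves (6), and local uniqueness and the identity theorem apply. For a single node with kernel $W$, we have $G=0$. ∎

### B. Converse and achievability

In this subsection the kernels are real, and $\delta$ is below a threshold depending only on $W$.

**Proposition III.3 (Converse).** *Every strategy satisfies $D(P_s\|q)\le|V|C_0+\Psi$, with equality if it uses only letters of $\mathcal X_0$.*

*Proof sketch.* Such a strategy gives every null word mean zero. Any other letter loses a constant in (4) and gains only $O(\delta)$ through $g$. See Appendix C. ∎

**Proposition III.4 (Achievability).** *The law $q$ is a mixture of laws $P_s$ of strategies that use only letters of $\mathcal X_0$.*

*Proof sketch.* The encoder selects a random family of disjoint words. On each one, it correlates the inputs so as to reproduce one cumulant of $q$. See Appendix D. ∎

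Together, these propositions give

$$C(\mathbf Q)=|V|C_0+\Psi(\mathbf Q). \tag{9}$$

### C. Proof of Theorem II.3

*The series.* For a finite system and $S\subseteq V$, let $\mathbf Q^S$ have kernels $Q_v$ on $S$ and $W$ elsewhere. Put $c_{\mathbf Q}(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Psi(\mathbf Q^{S'})$, so that $\Psi(\mathbf Q)=\sum_Sc_{\mathbf Q}(S)$. By Lemma III.2, $\Psi(\mathbf Q^{S})$ is additive over the components of $S$. Hence $c_{\mathbf Q}(S)=0$ unless $S$ is connected. The same lemma and (8) give $|c_{\mathbf Q}(S)|\le3|S|2^{|S|}$.

Moreover, $c_{\mathbf Q}(S)$ vanishes whenever $Q_v=W$ for some $v\in S$. Along the line $W+\zeta(\mathbf Q-W)$, it therefore vanishes to order $|S|$ at $\zeta=0$. Schwarz's lemma yields

$$|c_{\mathbf Q}(S)|\le3|S|\,(2\delta/\delta_1)^{|S|}. \tag{10}$$

By (9), $c_{\mathbf Q}(S)=c(S)$ when $T(S)\subseteq V$ and the kernels on $S$ equal $Q$. At most $(6e)^k$ connected sets of size $k$ contain a given node. Taking $\delta_0\le\delta_1/(48e)$ gives the stated tail bound, also for complex $Q$. The right side of (2), which we call $C^*$, is thus analytic.

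Fixing the initial outputs turns the channel into a finite system on $[n]^2$. By (10), the sets meeting the border of the square contribute $O(n)$. So $C(\mathbf Q)=n^2C^*+O(n)$, uniformly in the initial outputs.

*The coding theorem.* Conditioning on the initial outputs and applying Fano's inequality gives $C^{\lhd}\le C^*$.

For the reverse inequality, fix any initial outputs and draw $s$ from the mixture of Proposition III.4. The information density is

$$\imath=\log\frac{P_s(Y)}{q(Y)}=\sum_v\Big[\log\frac{Q_v}{q_0}-\varphi_v\Big]-g(Y)+\Psi.$$

By (4), the bracketed terms have conditional mean $C_0$ given $s$ and the earlier outputs in raster order. They are bounded, so Azuma's inequality applies. By Lemma A.1, $\log\mathbb E_qe^{\zeta g}$ is holomorphic and bounded by $2n^2$ for $|\zeta|\le1$. By (6) it vanishes to second order at $0$, so its modulus is at most $2n^2|\zeta|^2$. Consequently, for every $\eta>0$,

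$$\mathbb P[\imath\le C(\mathbf Q)-2\eta n^2]\le e^{-\Omega(n^2)}.$$

Shannon's random coding bound [19] gives a code with $N$ messages and error at most $\mathbb P[\imath\le\log N+\eta n^2]+e^{-\eta n^2}$. This is $e^{-\Omega(n^2)}$ when $\log N\le C(\mathbf Q)-3\eta n^2$. Changing the initial outputs multiplies each $P_s(y)$ by at most $K^{2n}$. The same code therefore works for all initial outputs, and $C^{\lhd}\ge C^*$.

*The algorithm.* Truncate (2) at $m=O(\log(1/\epsilon))$. This leaves $e^{O(m)}$ programs (5), each needed to accuracy $\epsilon e^{-O(m)}$. Each has $e^{O(m)}$ variables and summands. By (7), its minimizer lies in the cube $|\lambda_\sigma|\le1$. On that cube the objective is $e^{O(m)}$-Lipschitz in the variables and the data. Projected gradient descent therefore takes time polynomial in $1/\epsilon$.

Only $O(\log(1/\epsilon))$ bits of the data are needed. Grid search supplies them for $p_0$, which maximizes a fixed strongly concave function on the simplex over $\mathcal X_0$. Gram–Schmidt then supplies the $e_c$. ∎

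## IV. Comparison of Capacities

Let $Q_t=W+t\Delta$, where each row of $\Delta(y\mid x,y',y'')$ sums to zero. Define

$$J(y',y'')=\sum_{x,y}p_0(x)\Delta(y\mid x,y',y'')\log\frac{W(y\mid x)}{q_0(y)}=\sum_{c,c'}J_{cc'}\,e_c(y')e_{c'}(y'').$$

**Corollary IV.1.** *Let $W$ be regular. All three capacities of $Q_t$ equal $C_0+tJ_{00}+O(t^2)$, and*

$$C^{\rm ras}(Q_t)-C^{\rm po}(Q_t)=\frac{t^2}{2}\sum_{a\in\mathcal A,\ b\in\mathcal B}J_{ab}^2+O(t^3). \tag{11}$$

*If $J_{cc'}\ne0$ for some $c,c'\ne0$, then $C_{\rm ub}(Q_t)-C^{\rm ras}(Q_t)=\Omega(t)$ as $t\downarrow0$.*

*Proof.* The functions $n^{-2}\Psi(\mathbf Q_{[n]^2})$ converge uniformly for small complex $t$, so their Taylor coefficients converge. Let dots denote derivatives at $t=0$, and put $\ell=\sum_v\dot\mu_{v,0}/q_0(y_v)$. The $q_0$-mean of $\dot\varphi_v$ over $y_v$ is $J$, which gives the first-order term.

Differentiating $\sum_y\mu_0f_\sigma=0$ gives $\mathbb E_0\dot f_\sigma=-\mathbb E_0[\ell e_\sigma]$ for $\sigma\ne0$, where $e_\sigma=\prod_ve_{\sigma_v}(y_v)$. Expand (5) to second order and minimize. The part of the $t^2$ coefficient that depends on $\lhd$ is

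$$-\frac12\sum_{\sigma\text{ null}}\Big(\mathbb E_0\Big[\Big(\sum_v\dot\varphi_v-\ell\Big)e_\sigma\Big]\Big)^2.$$

Only words inside a triangle contribute, and every raster-null word is poset-null. Inside $T(v)$, the additional poset-null words have $0$ at $v$, some $a\in\mathcal A$ at the left parent and some $b\in\mathcal B$ at the lower parent. Their coefficients are $J_{ab}$, which proves (11).

For the last claim, perturb $q_0\otimes q_0$ in the direction $q_0e_c\otimes q_0e_{c'}$. This gives a positive coupling $\pi$ of $q_0$ with itself such that $\mathbb E_\pi J>J_{00}$. Let $X\sim p_0$ be independent of parents with law $\pi-q_0\otimes q_0+\nu\otimes\nu$. Brouwer's theorem gives a law $\nu=q_0+O(t)$ for which the output law is again $\nu$. This point is feasible in (1) and has value $C_0+t\,\mathbb E_\pi J+O(t^2)$. ∎

If $C_0>0$, the linear map $\Delta\mapsto J$ is onto. Then (1) is not tight for almost every $\Delta$ and all small $t>0$. If also $|\mathcal X_0|<|\mathcal Y|$, as for binary inputs and ternary outputs, then in the same sense

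$$C^{\rm po}(Q_t)<C^{\rm ras}(Q_t)<C_{\rm ub}(Q_t).$$

Thus replacing the poset by a linear extension, as is done in [1], is valid for a converse but need not preserve capacity.

## V. Conclusion and Future Directions

Near a regular memoryless channel, symmetry reduces the capacity of the 2D NOST channel to a convergent series of finite problems, with or without feedback. Our radius is small, and the numerical examples of [1], whose kernels have zeros, are not covered. It would be useful to know how far analyticity extends. The staircase argument for poset feedback is planar, and we leave the corresponding problem in three dimensions open.

## Appendix A: Two Tools

Let $\kappa$ denote the joint cumulant. Let $\mathsf t(A_0,\dots,A_k)$ be the number of spanning trees of the intersection graph of the sets $A_i$. Suppose $F_i$ depends only on the coordinates in $A_i$ of a product probability space. For real $F_i$, [14, Ch. 9] proves $|\kappa(F_0,\dots,F_k)|\le2^k\,\mathsf t(A_0,\dots,A_k)\prod_i\|F_i\|_\infty$. Splitting into real and imaginary parts gives, for complex $F_i$,

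$$|\kappa(F_0,\dots,F_k)|\le2\cdot4^k\,\mathsf t(A_0,\dots,A_k)\prod_i\|F_i\|_\infty. \tag{12}$$

**Lemma A.1 (Tree sum).** *Suppose $a_j\ge0$ and $\sum_{j:\,x\in A_j}a_je^{|A_j|}\le1/4$ for every node $x$. Then*

$$\sum_{k\ge0}\frac{4^k}{k!}\sum_{j_1,\dots,j_k}\mathsf t(A_0,A_{j_1},\dots,A_{j_k})\prod_ia_{j_i}\le e^{|A_0|}.$$

*In particular, if $\emptyset\ne A_j\subseteq V$ and $\|F_j\|_\infty\le a_j$, the cumulant series of $\log\mathbb E_0\exp\sum_jF_j$ has absolute sum at most $|V|$.*

*Proof.* Let $Z_h(A_0)$ be the contribution of trees of depth at most $h$ rooted at $A_0$. Then $Z_0=1$ and, by induction,

$$Z_h(A)=\exp\Big(4\sum_{j:\,A_j\cap A\ne\emptyset}a_jZ_{h-1}(A_j)\Big)\le e^{|A|}.$$

For the last claim, use (12) and sum over the root. ∎

A *monomial* is a product of *adapted* factors $f_{u,c}$ and *plain* factors $e_c(y_u)$, with $c\ne0$. Each of these factors sits at the node $u$. A node is *crowded* if it carries a plain factor or more than one factor.

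To express a monomial in the basis $(f_\tau)$, visit the nodes in reverse raster order. At a crowded node $u$ with $j$ factors, rewrite their product as

$$\sum_{c,c',c''}\alpha_{cc'c''}\,f_{u,c}\;e_{c'}(y_{u-(1,0)})\,e_{c''}(y_{u-(0,1)}).$$

The coefficients are bounded by $K^j$. Those with $(c',c'')\ne(0,0)$ are bounded by $K^j\delta$, since nothing depends on the parents when $\delta=0$. When such a term is chosen, we say that $u$ *emits* the triangle $T(u)$. We call the whole procedure *reordering*.

**Lemma A.2 (Reordering).** *Suppose $n$ factors initially sit at crowded nodes. Every emitting node is initially crowded or is a parent of another emitting node. Labels outside the initially crowded nodes and the emitted triangles are unchanged. There are at most $2^{n+2k}$ possible sets of $k$ emitting nodes. For each such set, the coefficient bounds sum to at most $K^n(K\delta)^k$.*

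*Proof.* An emission adds at most two factors and crowds at most two others. Hence at most $n+2k$ nodes and $n+4k$ factors are processed, with boundedly many choices at each node. ∎

## Appendix B: Proof of Proposition III.1

We may take $M$ large. For each feedback order we construct a norm on the vectors $\lambda$ that dominates the left side of (7), with $M/2$ in place of $M$. We also construct a holomorphic map $R(\lambda,\mathbf Q)$, indexed by null words, with the following properties.

- **(R1)** $\|R\|\le K_M$ whenever $\|\lambda\|<1/K_M$ and $\delta<1/K_M$.
- **(R2)** $R(0,W)=0$ and $D_\lambda R(0,W)=I$.
- **(R3)** $R(\lambda(\mathbf Q),\mathbf Q)=0$ on some neighborhood of $W$, which may depend on $V$.

This suffices. Cauchy's estimates give $\|D_\lambda R-I\|\le1/2$ and $\|R(0,\mathbf Q)\|\le K_M\delta$ on balls whose radii do not depend on $V$. For small $\delta$, the map $\lambda\mapsto\lambda-R$ is then a contraction with a holomorphic fixed point of norm at most $2K_M\delta$. By (R3), this fixed point equals $\lambda(\mathbf Q)$ near $W$. By the identity theorem, it solves (6) throughout.

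### A. Poset feedback

**Step 1: the norm.** For $z\in\mathbb Z^2$, let ${\uparrow}z=\{u:u\succeq z\}$ and $L(z)=\{u:u_1>z_1,\ u_2<z_2\}$. For a finite set $S$, define:

- $\beta(S)$, the number of rows plus the number of columns of its bounding box;
- $d(S,z)$, the number of maximal elements of $S\cap L(z)$;
- $d^-(S,z)$, the number of maximal elements of $S$ that lie in $L(z)$.

The *root* $\rho$ of a null word $\sigma$ is its highest defect. With $S=\operatorname{supp}\sigma$, put

$$w(\sigma)=M^{|\sigma|}e^{8\beta(S)-d(S,\rho)},\qquad\|\lambda\|=\sum_{[\sigma]}w(\sigma)\bar\lambda_\sigma.$$

The sum runs over translation classes, and $\bar\lambda_\sigma$ is the largest modulus of $\lambda$ on the class. Since $d\le\beta$ and $|\sigma|\le2^{|\sigma|}$, the norm has the required domination property.

**Step 2: the equations.** For $v\in V$ and $b\in\mathcal B$, put $U={\uparrow}v$ and

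$$R_{v,b}=\frac{\mathbb E_0[f_{v,b}e^G\mid y_{V\setminus U}]}{\mathbb E_0[e^G\mid y_{V\setminus U}]}=\sum_{j\ge0}\frac1{j!}\,\kappa(f_{v,b},\underbrace{G,\dots,G}_{j}). \tag{13}$$

The cumulants integrate only the outputs in $U$. The identity holds near $(0,W)$, and we use the series as the definition elsewhere.

The $f_\tau$ supported in $V\setminus U$ form a basis of the functions of $y_{V\setminus U}$. For $\sigma$ with root $v$, let $R_\sigma$ be the coefficient in $R_{v,\sigma_v}$ of the word obtained from $\sigma$ by deleting its root. Each product $f_{v,b}f_\tau$ corresponds to a null word, so (6) gives (R3). Orthonormality of the $e_c$ gives (R2).

**Step 3: diagrams.** Split each argument of (13) into monomials, called *items*, whose factors in $U$ are all plain. Each item comes with one or more sets, called *pieces*.

- Expand $f_{v,b}$ and each $\varphi_u$ into plain monomials. The coefficients are $O(1)$ and $O(\delta)$, and the piece is $T(v)$ or $T(u)$, respectively.
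- For $\lambda_\sigma f_\sigma$, put $S=\operatorname{supp}\sigma$ and $E=S\cap U$. At each $u\in E$, expand $f_{u,\sigma_u}$ as $e_{\sigma_u}(y_u)$ plus plain monomials on $T(u)$ with coefficients $O(\delta)$. The pieces are the *body* $S$ and the triangles $T(u)$ at which an $O(\delta)$ term is chosen.

The dependency set $A$ of an item is the part of $U$ covered by its pieces. A cumulant of items is a scalar, bounded by (12), times the product of their factors outside $U$. Reorder this product, and count the emitted triangles as further pieces. Adjoin the label $b$ at $v$ to the resulting word, and call the result $\tau$.

A complete set of choices is a *diagram*. It contributes to $R_\tau$ only if its dependency sets have a connected intersection graph and $\tau$ has root $v$. We consider only such diagrams. The support of $\tau$ lies in the union of the pieces, and each body $S$ has the following property.

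> **(Link)** Every other piece starts a chain of pieces other than $S$, with consecutive ones intersecting, whose last piece contains a point of $E$.

For pieces of items, this follows from connectedness inside $U$. A triangle emitted during reordering starts at a crowded node. That node carries a factor from an earlier piece other than $S$, so induction covers these triangles too.

**Step 4: geometry.** For a body $S$, let $o(S)$ count the rows and columns of its box that meet the box of another piece.

**Lemma B.1.** *Each body $S$, with root $\rho$, has a point $z\in E$ such that:*

1. *$h(z)\le o(S)$, where $h(z)$ is the height of $z$ above the lowest row of $E$;*
2. *$d(S,\rho)\le d^-(S,z)+|E|+o(S)$.*

*Moreover, these points satisfy $\sum_{\rm bodies}\big(d(S,z)-o(S)\big)\le d(\operatorname{supp}\tau,v)$.*

*Proof.* Call a point of $E$ *low* if every row from that of $v$ up to its own meets the box of another piece. Applying (Link) to $T(v)$ shows that low points exist. Let $z$ be a rightmost one. Claim 1 is immediate. Every point of $E$ in a row below $z$ is also low. Hence $E\cap L(z)=\emptyset$, and so $S\cap L(z)\subseteq L(v)$.

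Call $s\in S\setminus U$ *clean* if neither its row nor its column meets the box of another piece. An antichain in $S\setminus U$ has at most $o(S)$ points that are not clean. A chain in (Link) cannot cross the row or the column of a clean point.

For claim 2, let $s$ be counted by $d(S,\rho)$. Since $\rho$ is maximal in $S$, so is $s$. It suffices to rule out that $s$ is clean and lies outside $E\cup L(z)$. In that case $s$ is incomparable with $z$, so $s_2>z_2\ge v_2$ and $s_1<v_1$.

Suppose another piece contains a point $\succeq\rho$. Its chain stays above the row of $s$ and ends at a point of $E$. That point is $\succ s$, contradicting maximality. So no other piece contains a point $\succeq\rho$. Then $\rho$, which lies above and to the left of $s$, keeps its label and is a defect of $\tau$. It is higher than $v$, which contradicts $v$ being the root.

For the last claim, let $s$ be a clean maximal element of $S\cap L(z)$. Its label survives in $\tau$. Suppose $s\prec s'\in\operatorname{supp}\tau$. Since $s'_1>v_1$ and $\operatorname{supp}\tau\cap U=\{v\}$, we have $s'_2<v_2$. Thus $s'\in L(z)$, and by the maximality of $s$ it belongs to another piece. The chain of that piece stays to the right of $s$ and runs from below the row of $v$ to a point of $E$. This point is low and lies to the right of $z$, a contradiction.

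Hence $s$ is maximal in $\operatorname{supp}\tau$ and lies in $L(v)$. Clean points of different bodies are distinct, and the claim follows. ∎

Let the diagram have $t$ triangles. A row or column met by $j\ge2$ boxes is overcounted $j-1\ge j/2$ times in the sum of their values of $\beta$. The intersection graph of the pieces is connected, so

$$\beta(\operatorname{supp}\tau)\le4t+\sum_{\rm bodies}\big(\beta(S)-o(S)/2\big).$$

For a body, write $k=|E|$, $d_0=d(S,\rho)$, $d=d(S,z)$ and $d^-=d^-(S,z)$. Claims 1 and 2 give $3o(S)\ge h+2(d_0-d^--k)_+$, and hence

$$d_0-d-3o(S)\le2k-(d-d^-)-|d_0-d^-|-h.$$

Combining these inequalities with the last claim of Lemma B.1, we obtain

$$w(\tau)\le M^{|\tau|}e^{32t}\prod_{\rm bodies}M^{-|\sigma|}w(\sigma)\,e^{2k}\,\gamma(\sigma,E), \tag{14}$$

where

$$\gamma(\sigma,E)=\sum_{z\in E}\exp\big(-[d(S,z)-d^-(S,z)]-|d_0-d^-(S,z)|-h(z)\big).$$

**Lemma B.2.** *For fixed $\sigma$ and $k$, the sum of $\gamma(\sigma,E)$ over all $k$-point sets of the form $E=S\cap{\uparrow}v$ is at most $4\cdot2^k$.*

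*Proof.* Such sets with a given lowest row are nested, so $(z,h,k)$ determines $E$. Also, $j=|S\cap{\uparrow}z|\le k$.

Delete the points of $S\cap{\uparrow}z$ one at a time. At each step, delete the lowest maximal element of the current set that lies in ${\uparrow}z$. Before the $i$th deletion, let $r_i$ count the maximal elements that lie in $L(z)$. These are exactly the maximal elements lower than the deleted point, so $r_i$ identifies that point. The last point deleted is $z$.

Thus $z$ is determined by the sequence $d^-(S,z)=r_1\le\dots\le r_j=d(S,z)$. Summing over $j$, the increments, $r_1$ and $h$ gives at most

$$\sum_{j\le k}(1-e^{-1})^{1-j}\cdot\frac{1+e^{-1}}{1-e^{-1}}\cdot\frac1{1-e^{-1}}\le4\cdot2^k.\qquad∎$$

**Step 5: summation.** Translate $v$ to the origin and replace $|\lambda_\sigma|$ by $\bar\lambda_\sigma$. All coefficient bounds are now independent of $v$ and $V$. So $\|R\|$ is at most the sum, over diagrams at the origin, of $w(\tau)$ times these bounds.

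First sum over reordering. Suppose the product outside $U$ occupies $p$ nodes and has $n$ factors at crowded nodes. By Lemma A.2, the sum of the coefficient bounds, weighted by $M^{|\tau|}$ and by $e^{32}$ per emission, is at most $2(2K)^nM^{p+1}$ for small $\delta$.

If $M\ge4K^2$, a node with $j\ge2$ factors contributes $(2K)^jM\le M^j$. Hence each adapted factor costs at most $M$, and each plain factor at most $2KM$. A body has $|\sigma|-k$ adapted factors outside $U$, and a triangle has at most two plain factors there.

By (12) and (14), what remains is $K_M$ times the sum in Lemma A.1, with $A_0=\{v\}$. An item from $\varphi_u$ has weight $K_M\delta$. For small $\delta$, the items from a given word $\sigma$ have total weight at most

$$\bar\lambda_\sigma w(\sigma)(K/M)^k\gamma(\sigma,E),$$

with $K$ independent of $M$. Their dependency sets lie in $T(E)$ and have size at most $3k$. For each class $[\sigma]$ and subset $E$, at most $3k$ translates place a given node in $T(E)$. By Lemma B.2,

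$$\sum_{j:\,x\in A_j}a_je^{|A_j|}\le K_M\delta+\|\lambda\|\sum_{k\ge1}12k\,(2e^3K/M)^k.$$

This is at most $1/4$ when $M$ is large and $\delta$ and $\|\lambda\|$ are small. Lemma A.1 gives absolute convergence, holomorphy and (R1).

### B. Raster feedback

Let $U$ consist of $v$ and all later nodes in raster order. The root of a null word is the last node of its support. Take $w(\sigma)=M^{|\sigma|}$, and define $R$ and the diagrams as in Steps 2 and 3. Inequality (14) holds trivially with $\gamma=1$. The set $E$ consists of the last $k$ nodes of $S$, so the conclusion of Lemma B.2 holds as well. Step 5 is unchanged.

### C. No feedback

**Step 1: the norm.** A *closed walk* is a finite sequence of nodes in which cyclically consecutive terms are at $\ell_\infty$-distance at most one. For a nonzero, finitely supported $m:\mathbb Z^2\to\mathbb Z_{\ge0}$, let $N_v(m)$ count the closed walks that start at $v$ and have visit counts $m$. By cyclic shifts, $\Lambda(m)=N_v(m)/m_v$ is the same for all $v\in\operatorname{supp}m$. For a small $\theta>0$, put

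$$\omega(m)=\theta^{\sum_um_u}\,\Lambda(m)\prod_{u\in\operatorname{supp}m}\frac\theta{m_u},\qquad\bar\omega(\sigma)=\sum_{m:\ \operatorname{supp}m\supseteq\operatorname{supp}\sigma}\omega(m),\qquad\|\lambda\|=\max_\sigma\frac{|\lambda_\sigma|}{\bar\omega(\sigma)}.$$

If $\theta M|\Sigma|\le1$ and $\theta\le1/18$, then $\sum_{\sigma:\sigma_x\ne0}M^{|\sigma|}\bar\omega(\sigma)\le\sum_{n\ge1}(9\theta)^n\le1$. This is the domination property.

**Lemma B.3.** *Let $B\ge1$ and $\theta\le1/(28B)$. For every $m$ and $v$, with $I=\operatorname{supp}m'\cap\operatorname{supp}m''$,*

$$\sum_{\substack{m'+m''=m\\ m'_v,\,m''_v\ge1}}B^{|I|}\,\omega(m')\omega(m'')\le\tfrac12\,\omega(m).$$

*Proof.* Fix $i=m'_v$ and $j=m''_v$. Cutting a walk at its $(i+1)$st visit to $v$ gives $\sum N_v(m')N_v(m'')=N_v(m)$. Hence $\sum\Lambda(m')\Lambda(m'')\le2\Lambda(m)/\min(i,j)$. Relative to $\omega(m)$, each $u\in I$ contributes a factor at most $2B\theta/\min(m'_u,m''_u)\le1$. Keeping only the factor at $v$, the total ratio is at most $4B\theta\sum_{i+j=m_v}\min(i,j)^{-2}\le14B\theta$. ∎

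In particular, $\omega(m+m')\ge\omega(m)\omega(m')$ when the supports meet. We have $\omega(\mathbf 1_{T(u)})>0$. So adding to $m$ a triangle that meets its support lowers $\omega$ by at most a factor $K_M$. Here $\theta$ is fixed in terms of $W$ and $M$.

**Step 2: an algebra.** For nonempty $S$, write $F\in\mathcal D(S,c)$ if $F=\sum_{m,\sigma}F_{m,\sigma}f_\sigma$ with $|F_{m,\sigma}|\le c\,\omega(m)$, where the sum is restricted to $S\cup\operatorname{supp}\sigma\subseteq\operatorname{supp}m$. For small $\theta$, and then small $\delta$, the following hold.

- **(D1)** If $F\in\mathcal D(S,c)$, $F'\in\mathcal D(S',c')$ and $S\cap S'\ne\emptyset$, then $FF'\in\mathcal D(S\cup S',cc')$.
- **(D2)** A function of the outputs in $T(u)$ that is bounded by one lies in $\mathcal D(T(u),K_M)$.
- **(D3)** Fixing the value of $y_u$, for $u\in S$, maps $\mathcal D(S,c)$ into $\mathcal D(S,K_Mc)$.

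For (D1), multiply the terms $(m',\sigma')$ and $(m'',\sigma'')$ and reorder. Let $m^*$ be $m'$ plus the indicators of the $k$ emitted triangles, and assign the result to $m=m^*+m''$. Given $m'$, $m''$ and the emitting set, the resulting word $\tau$ determines $\sigma'$ and $\sigma''$ outside $I$ and the triangles. By Lemma A.2, their contribution to $(m,\tau)$ is at most

$$cc'K^{|I|}(K\delta)^k\omega(m')\omega(m'')\le cc'K^{|I^*|}(K_M\delta)^k\omega(m^*)\omega(m''),$$

where $I^*=\operatorname{supp}m^*\cap\operatorname{supp}m''\supseteq I$. All initially crowded nodes lie in $I^*$. So, given $m^*$ and $m''$, there are at most $2^{|I^*|+2k}$ emitting sets, and each determines $m'$. Sum over $k$, and apply Lemma B.3 with $B=2K$ at a node of $S\cap S'$.

For (D2), expand into plain monomials and reorder. Assign each result to $\mathbf 1_{T(u)}$ plus the emitted triangles, and use Lemma A.2.

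For (D3), only the factors at $u$ and its two children change. They become a bounded combination of plain monomials in the $3\times3$ block around $u$. Reorder, and add to $m$ the emitted triangles and the visit counts of a fixed closed walk covering the block. The output and the emitting set determine the input up to $K^{k+1}$ choices, so Lemma A.2 applies again.

**Step 3: the equations.** Let $\mathsf U_u$ be the linear operator on signed measures that acts on the coordinate $y_u$, for each value of the parent outputs, by $q_0e_c\mapsto\mu_{u,c}$. It involves only the coordinates in $T(u)$ and equals $I+O(\delta)$ in the operator norm induced by $\|\cdot\|_\infty$. Let $\mathsf U$ apply these operators in raster order. Then $\mathsf U\bigotimes_uq_0e_{\sigma_u}=\mu_\sigma$.

Let $\mathsf P_v$ act on the coordinate $y_v$, fixing $q_0e_c$ for $c\in\mathcal B$ and annihilating it otherwise. With $\tilde q=q_0^{\otimes V}e^G$, put

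$$R_v=(\mathsf U\mathsf P_v\mathsf U^{-1}\tilde q)/\tilde q.$$

For each null $\sigma$, choose a defect $v$ and let $R_\sigma$ be the coefficient of $f_\sigma$ in $R_v$. Under (6), $\tilde q$ is a combination of the $\mu_\sigma$ with no label in $\mathcal B$, which gives (R3). At $W$ we have $\mathsf U=I$, which gives (R2).

Conjugation by $\mathsf U_u$ fixes any operator that involves no coordinate of $T(u)$. To any other operator $O$, it adds a term of norm at most $K\delta\|O\|$ that involves only $T(u)$ and the coordinates of $O$. Conjugating successively, we obtain

$$\mathsf U\mathsf P_v\mathsf U^{-1}=\sum_HO_H,\qquad\|O_H\|\le K(K\delta)^{|H|}.$$

Here $H\cup\{v\}$ is connected, and $O_H$ involves only $\hat H=T(H\cup\{v\})$.

Fix $H$, with $|H|=k$. Assign each term of $G$ that depends on an output in $\hat H$ to one such node $u$, and let $G_u$ be the sum of the terms assigned to $u$. A word assigned to $u$ has a label at $u$ or at a child of $u$. Adding the triangle of that label to $m$, and using (D2) for the terms $\varphi$, gives $G_u\in\mathcal D(\{u\},K_M(\delta+\|\lambda\|))$. By (D1), $e^{\pm G_u}-1\in\mathcal D(\{u\},1)$ when $\delta$ and $\|\lambda\|$ are small. Now

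$$\frac{O_H\tilde q}{\tilde q}=\sum_{\xi\in\mathcal Y^{\hat H\cap V}}a_H(y_{\hat H\cap V},\xi)\ \prod_ue^{-G_u}\ \Big[\prod_ue^{G_u}\Big]_{y_{\hat H\cap V}=\xi},\qquad|a_H|\le K(K\delta)^k.$$

By (D1) and (D2), a function of the outputs in $\hat H$ that is bounded by one lies in $\mathcal D(\hat H,K_M^{k+1})$. Start from the constant $1$ in this class. Multiply by the $e^{G_u}$, substitute $\xi$ using (D3), and multiply by the remaining factors. This gives $O_H\tilde q/\tilde q\in\mathcal D(\{v\},K_M(K_M\delta)^k)$.

There are at most $K^k$ sets $H$ of size $k$, so $R_v\in\mathcal D(\{v\},K_M)$. Hence $|R_\sigma|\le K_M\bar\omega(\sigma)$, which is (R1). ∎

## Appendix C: Proof of Proposition III.3

Put $\pi_u=P_s[X_u\notin\mathcal X_0]$. We claim that every null word satisfies

$$|\mathbb E_sf_\sigma|\le K^{|\sigma|}\sum_{u\in\operatorname{supp}\sigma}\pi_u. \tag{15}$$

With either kind of feedback, let $v$ be a defect, and sum out the outputs at the nodes $u$ with $v\lhd u$. The only remaining factors of $P_sf_\sigma$ that contain $y_v$ are $Q_v$ and $f_{v,\sigma_v}$. By (3), the sum over $y_v$ vanishes when $X_v\in\mathcal X_0$, and (15) follows.

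Without feedback, the inputs are deterministic. If all inputs on $\operatorname{supp}\sigma$ lie in $\mathcal X_0$, sum in reverse raster order. By (3), each node contributes a constant, and a defect contributes zero. Otherwise (15) is trivial.

By regularity, for $x\notin\mathcal X_0$ and small $\delta$, the left side of (4) is at most $C_0-\eta$, where $\eta>0$ depends only on $W$. Using (4), (15) and (7),

$$D(P_s\|q)=\sum_v\mathbb E_s\Big[\log\frac{Q_v}{q_0}-\varphi_v\Big]-\mathbb E_sg+\Psi\le|V|C_0+\Psi-(\eta-K\delta)\sum_u\pi_u.$$

Equality holds when all $\pi_u$ vanish. ∎

## Appendix D: Proof of Proposition III.4

**Step 1: cumulants.** For $\sigma\ne0$, let $\kappa_\sigma$ be the joint cumulant under $q$ of the variables $f_{u,\sigma_u}$, $u\in\operatorname{supp}\sigma$. Put $\psi_{u,c}=\mu_{u,c}/\mu_{u,0}$ and $\psi_\sigma=\prod_u\psi_{u,\sigma_u}$. Duality of the bases and the moment–cumulant formula give

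$$q=\sum_\sigma(\mathbb E_qf_\sigma)\mu_\sigma=\mu_0\sum_{\mathcal H}\prod_{\sigma\in\mathcal H}\kappa_\sigma\psi_\sigma, \tag{16}$$

where $\mathcal H$ runs over families of nonzero words with disjoint supports. If $\sigma$ is null, every restriction of $\sigma$ that contains a given defect is null, and has mean zero by (6). Hence $\kappa_\sigma=0$ for null $\sigma$.

Let $B\ge1$ bound all $|\psi_{u,c}|$ and $|\chi_c|$, and put $z_\sigma=B^{|\sigma|}|\kappa_\sigma|$. We claim that, for small $\delta$,

$$\sum_{\sigma:\ \sigma_x\ne0}2^{|\sigma|}z_\sigma\le1\quad\text{for every }x. \tag{17}$$

The $\kappa_\sigma$ are Taylor coefficients of $\log\mathbb E_0\exp(G+\sum\zeta_{u,c}f_{u,c})$. Apply (12) and Lemma A.1, with root $f_{x,c}$, to the terms of $G$ together with all $\theta f_{u,c}$, for a small constant $\theta>0$. This gives $\sum_{\sigma:\sigma_x\ne0}\theta^{|\sigma|}|\kappa_\sigma|\le K$ for complex kernels with $\delta<\delta_1$.

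By Lemma III.2, $\kappa_\sigma(\mathbf Q^S)=0$ unless $\operatorname{supp}\sigma\subseteq T(S)$. So $\kappa_\sigma$ vanishes at $W$ to order at least $|\sigma|/3$. Schwarz's lemma in the $\ell_1$ norm gives

$$\sum_{\sigma:\ \sigma_x\ne0,\ |\sigma|=j}|\kappa_\sigma|\le K\theta^{-j}(\delta/\delta_1)^{j/3},$$

and (17) follows.

**Step 2: a random family.** We use Shearer's construction [15], [16]. For $A\subseteq V$, let $\Xi(A)=\sum_{\mathcal H}\prod_{\sigma\in\mathcal H}(-z_\sigma)$, summed over families supported in $A$. Induction on $|A|$ shows that $\Xi(A)\ge\frac12\Xi(A\setminus\{x\})>0$ for $x\in A$. Indeed, by (17),

$$\Xi(A)=\Xi(A\setminus\{x\})-\sum_{\sigma:\ x\in\operatorname{supp}\sigma\subseteq A}z_\sigma\,\Xi(A\setminus\operatorname{supp}\sigma)\ge\Xi(A\setminus\{x\})\Big(1-\sum_{\sigma:\ \sigma_x\ne0}2^{|\sigma|-1}z_\sigma\Big).$$

Give each family $\mathcal G$ the mass $\Xi(V\setminus\operatorname{supp}\mathcal G)\prod_{\sigma\in\mathcal G}z_\sigma\ge0$. By inclusion–exclusion, this is a probability distribution, and

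$$\mathbb P[\mathcal G\supseteq\mathcal H]=\prod_{\sigma\in\mathcal H}z_\sigma. \tag{18}$$

**Step 3: the encoder.** Draw $\mathcal G$. For each $\sigma\in\mathcal G$, call the $\lhd$-maximal nodes of its support *tops*. Their labels lie in $\mathcal A$, because $\sigma$ is not null. Assign every other node $u$ of the support to a top $v$ with $u\lhd v$. Let $h_v$ be the product of $\psi_{u,\sigma_u}/B$ over the nodes assigned to $v$. Then $|h_v|\le1$, and $h_v$ depends only on outputs that $v$ sees.

Independently for each $\sigma\in\mathcal G$, draw signs $\varepsilon_v$ for its tops, uniformly subject to their product being $\operatorname{sgn}\kappa_\sigma$. A top $v$ draws its input from the probability distribution

$$p_0(x)\big(1+\varepsilon_vh_v\chi_{\sigma_v}(x)/B\big).$$

Every other node draws its input from $p_0$. All the randomness can be sampled in advance, so this is a mixture of strategies that use only $\mathcal X_0$.

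Given $\mathcal G$ and the signs, the output law is $\mu_0\prod_{\text{tops }v}(1+\varepsilon_vh_v\psi_{v,\sigma_v}/B)$. For each word, a product over a nonempty proper subset of its signs has mean zero. Averaging over the signs therefore gives

$$\mu_0\prod_{\sigma\in\mathcal G}\big(1+\operatorname{sgn}(\kappa_\sigma)B^{-|\sigma|}\psi_\sigma\big).$$

Expanding the product and averaging over $\mathcal G$ with (18) gives (16), which is $q$. ∎
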